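# Wide ReLU Networks Forget the Frequency They Learn First

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral bias theorems show that a network too narrow to fit its data still learns the components of the target along the leading eigenfunctions of the neural tangent kernel. These theorems require the width to grow with the number of iterations. We show that this requirement reflects a real phenomenon. Consider a two-layer ReLU network of width $m$, uniform inputs on a sphere of any fixed dimension, and any constant step size that is stable at initialization. There is a smooth bounded target whose top eigencomponent, its mean, is learned in $\log m$ steps and lost after $\Theta(m)$ steps. In between, the tangent kernel inflates according to an explicit law until training becomes unstable. The error in the mean then reaches at least twice the size of the mean itself, however wide the network is. No target causes this in $o(m)$ steps. The results use a fixed-norm version of He initialization with the same tangent kernel. The final instability, but not the inflation law, is proved for gradient descent with a perturbation that may be superpolynomially small.

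## 1 Introduction

Networks trained by gradient descent tend to fit the slowly varying part of a target before the rapidly varying part (Rahaman et al., 2019; Xu et al., 2019). Cao et al. (2019) proved a strong form of this *spectral bias* for two-layer ReLU networks. Their Theorem 4.2 concerns the projection of the residual onto the leading eigenfunctions of the neural tangent kernel (NTK; Jacot et al., 2018). After $T$ steps this projection is at most a geometrically decaying term plus $\epsilon$. The labels are bounded but otherwise arbitrary, and the network may be far too narrow to fit them. The width need only be polynomial in $1/\epsilon$, in the inverse of the relevant eigenvalue, and in $T$.

The dependence on $T$ is odd. Low frequencies are learned within a number of steps that does not depend on the width, yet the guarantee expires if training continues. One might blame the proof, since any new low-frequency error should be corrected as quickly as the first one was. This raises a question:

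*Does a network keep the low frequencies it has learned while it goes on working at the high frequencies it has not?*

We show that it need not. A high-frequency component of the target acts on the neurons as a weak, finely corrugated potential. Neurons with positive output weight drift to its nearest crest, and those with negative output weight drift to its nearest trough. They then grow together, while their low-frequency contributions cancel. The output barely changes, but the tangent kernel inflates. Eventually its largest eigenvalue is too large for the step size, so the component that was learned first is the first to be lost.

The paper makes three contributions.

1. We determine the trajectory of gradient descent over $\Theta(m)$ steps, during which the kernel grows by a factor that can be any prescribed constant. This proves progressive sharpening up to the edge of stability for wide ReLU networks on uniform spherical data, from a random initialization and with no assumption on the trajectory.
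2. We prove that the top eigencomponent is forgotten. We give the time at which this happens, including its leading constant, and an explicit lower bound on the error that does not shrink with the width.
3. We deduce that a width linear in the number of iterations is necessary for spectral bias under arbitrary labels. A standard argument shows that this order is also sufficient.

## 2 Related Work

The spectrum of the NTK on the sphere was computed by Bietti and Mairal (2019), Basri et al. (2019) and Cao et al. (2019), building on Bach (2017). When the width is polynomial in the sample size and in the inverse of the smallest Gram eigenvalue, the kernel description holds for all time (Du et al., 2019). For narrower networks and general targets, the guarantees of Cao et al. (2019) and Bowman and Montúfar (2022) hold up to a time limited by the width.

Chizat et al. (2019) and Boix-Adserà and Littwin (2023) bound the linearization error of gradient flow for smooth models. The latter bound is shown to be tight by a one-parameter quadratic model whose kernel has size $1/T$, and its authors ask what happens after linearization fails. None of these results shows that a component with a large eigenvalue can be lost.

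Cohen et al. (2021) observed that the largest Hessian eigenvalue tends to rise to $2/\eta$, where $\eta$ is the step size. This rise has been proved for linear networks and quadratic models (Wang et al., 2022; Agarwala et al., 2023; Liu et al., 2025), and for a two-neuron ReLU classifier on three points (Nguyen et al., 2026). Damian et al. (2023) assume it and derive the ensuing oscillation. The balance behind our amplitude bound is the one in their analysis. Litman (2026) obtains general constraints on curvature from identities between consecutive iterates. In the catapult regime (Lewkowycz et al., 2020), the step size is unstable from the start. Closest in spirit are Li et al. (2023) and Zhu et al. (2024), who found experimentally that loss spikes lie in the low frequencies, or in the top eigenspace of the tangent kernel.

Our proof borrows three ideas. Comparing a dissipative evolution with its limit through an energy inequality goes back to Sandier and Serfaty (2004). Using Euler's identity to bound the dissipation of a homogeneous network follows Lyu and Li (2020). The coupling argument for escaping an unstable region is due to Jin et al. (2017).

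## 3 Preliminaries

### 3.1 Notation

Fix $d\ge1$ and put $D=d+1$. Let $\tau$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^D$. We write $|\cdot|$ for the Euclidean norm and $\hat w=w/|w|$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\tau)$, and $\bar u=\int u\,d\tau$. For operators, $\|\cdot\|$ is the operator norm. Let $\sigma(x)=\max\{x,0\}$ and $c_d=\int\sigma(x_1)\,d\tau$. "With high probability" means with probability tending to one as $m\to\infty$.

### 3.2 Problem Setup

We use the network and loss of Cao et al. (2019):
$$f_W(x)=\sqrt m\,W_2\,\sigma(W_1x),\qquad L_S(W)=\frac1n\sum_{i=1}^n\big(y_i-\theta f_W(x_i)\big)^2 .$$
Here $W_1\in\mathbb R^{m\times D}$ and $W_2\in\mathbb R^{1\times m}$. The inputs are independent with law $\tau$, and $y_i=f^*(x_i)$ with $|f^*|\le1$.

> **Algorithm 1.** Draw the rows of $W_1^{(0)}$ uniformly from the sphere of radius $\sqrt{2D/m}$ and the entries of $W_2^{(0)}$ uniformly from $\{\pm m^{-1/2}\}$, all independently. For $t\ge0$ set
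> $$W^{(t+1)}=W^{(t)}-\eta\nabla L_S(W^{(t)})+\varsigma\,\Xi^{(t)},$$
> where the $\Xi^{(t)}$ have independent standard Gaussian entries.

This is He initialization with each neuron's norms fixed at their root mean square values. The case $\varsigma=0$ is plain gradient descent.

Let $h=2\eta m\theta^2$ be the effective step size. Throughout, $h$ is a fixed constant and
$$0<h<\frac{2}{(2D+1)c_d^2},\qquad m^{-1/4}\le\theta\le1,\qquad 0\le\varsigma\le m^{-6},\qquad n\ge m^{13}.$$
The first condition says exactly that the NTK iteration is stable. We have not optimized the exponents.

### 3.3 Neural Tangent Kernel

For $w\sim N(0,I)$, let $\kappa_1(x,x')=\mathbb E\,\sigma'(\langle w,x\rangle)\sigma'(\langle w,x'\rangle)$ and $\kappa_2(x,x')=\mathbb E\,\sigma(\langle w,x\rangle)\sigma(\langle w,x'\rangle)$. For $s\ge0$ define
$$\alpha_1(s)=\sqrt{2D}\cosh s+\sinh s,\qquad \alpha_2(s)=\cosh s+\sqrt{2D}\sinh s .$$
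Let $K^{[s]}$ be the integral operator on $L^2(\tau)$ with kernel
$$\alpha_2(s)^2\,\langle x,x'\rangle\,\kappa_1(x,x')+D^{-1}\alpha_1(s)^2\,\kappa_2(x,x').$$
At $s=0$ this is the NTK of Cao et al. (2019). Let $K_t$ be the integral operator of the actual tangent kernel $m^{-1}\langle\nabla_Wf_W(x),\nabla_Wf_W(x')\rangle$ at $W=W^{(t)}$.

The eigenfunctions of $K^{[s]}$ are the spherical harmonics. By Appendix A, the top eigenvalue is simple, belongs to the constant function, and equals
$$\mu_0(s)=c_d^2\big(\alpha_1(s)^2+\alpha_2(s)^2\big).$$
The projection of the residual onto the top eigenspace is therefore its mean,
$$R_t=\frac1n\sum_{i=1}^n\big(y_i-\theta f_{W^{(t)}}(x_i)\big).$$

## 4 Main Results

Define $s_*>0$ by $h\mu_0(s_*)=2$, and put $q_*=\alpha_1(s_*)\alpha_2(s_*)$. Then $q_*>\sqrt{2D}\ge2$. For $\beta>0$ let
$$s_t=\frac{h\beta^2}{m\theta^2}\,t,\qquad T_*=\frac{s_*}{h\beta^2}\,m\theta^2,\qquad t_0=\lceil\log m\rceil .$$

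### 4.1 Inflation of the Tangent Kernel

**Theorem 4.1.** For every $\delta\in(0,1/2)$ there are a constant $\beta=\beta(d,h,\delta)>0$ and deterministic smooth targets $f^*=\beta+f_k$, one for each large $m$, with the following properties. They satisfy $|f^*|\le1$, and $\langle f_k,Y\rangle\to0$ for every fixed spherical harmonic $Y$. Moreover, $R_{t_0}\to0$ in probability, and with high probability:

1. $|R_t|\le\delta\beta$ for all $t_0\le t\le(1-\delta)T_*$.
2. For all $t\le(1-\delta)T_*$ and $l=1,2$,
$$\Big\|W_l^{(t)}-\frac{\alpha_l(s_t)}{\alpha_l(0)}W_l^{(0)}\Big\|_F\le\delta,\qquad \big\|K_t-K^{[s_t]}\big\|\le\delta .$$

The function $f_k$ depends on one coordinate and oscillates at frequency $k\asymp(m\theta^2)^{1/(d+3)}$. The theorem allows $\varsigma=0$.

By (B.2) below, $\eta$ times the largest Hessian eigenvalue of the population loss is $h\|K_t\|+o(1)$. It therefore climbs from $h\mu_0(0)$, which can be any small constant, to nearly $2$.

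### 4.2 Forgetting of the Lowest Frequency

**Theorem 4.2.** The constant $\beta$ and the targets in Theorem 4.1 can be chosen so that the following also holds. Suppose that $\varsigma\ge\exp(-m^{1/10})$ and $n\ge m\varsigma^{-2}$. There is a deterministic interval $I\subset[(1-\delta)T_*,(1+\delta)T_*]$ of $\Omega(T_*)$ iterations such that, with high probability,
$$\max_{t\in I}|R_t|\ge\frac\beta\delta\qquad\text{or}\qquad\frac1{|I|}\sum_{t\in I}R_t^2\ge(2q_*-\delta)\beta^2 .$$

For small $\delta$, either alternative gives $|R_t|\ge2\beta$ at some $t\in I$. The zero predictor has error $\beta+o(1)$ in this component. So the network ends up worse in its lowest frequency than if it had learned nothing. Increasing the width postpones this event but does not reduce the lower bound.

### 4.3 The Width Required for $T$ Iterations

The next statement is immediate from Theorem 4.2.

**Corollary 4.3.** Under the conditions on $\varsigma$ and $n$ in Theorem 4.2, there are $\beta,C>0$ depending only on $d$ and $h$ with the following property. Fix $\varrho\in(0,1)$ and $\epsilon\le\beta$. For some target bounded by $1$, with high probability the bound $|R_t|\le2\varrho^t+\epsilon$ fails at some $t\le Cm\theta^2$.

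A guarantee of the type proved by Cao et al. (2019), valid for Algorithm 1 at all $t\le T$, thus requires $m=\Omega(T/\theta^2)$. The usual displacement bound of lazy training (Chizat et al., 2019) shows that this order cannot be improved. We record it for comparison.

**Proposition 4.4.** Let $f^*$ be continuous with $|f^*|\le1$, possibly depending on $m$, and put $r_t=f^*-\theta f_{W^{(t)}}$. Let $Y$ be a fixed eigenfunction of $K^{[0]}$ with eigenvalue $\mu>0$. If $T=o(m\theta^2)$, then
$$\max_{t\le T}\big|\langle r_t,Y\rangle-(1-h\mu)^t\langle r_0,Y\rangle\big|\to0\quad\text{in probability.}$$

**Remark 4.5.** Algorithm 1 differs from the algorithm of Cao et al. (2019) in two ways. First, all neurons start with the same ratio of output weight to input norm. The energy argument uses this, and we do not prove the theorems for Gaussian initialization. Second, Theorem 4.2 needs a perturbation. Its only role is to exclude a trajectory that stays balanced at an unstable equilibrium of the top mode. We also note that $\beta$ is small and not explicit, although it does not depend on $m$, $n$ or $\theta$.

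## 5 Conclusion

With a constant step size, spectral bias under arbitrary labels has a worst-case lifetime of $\Theta(m\theta^2)$ iterations. An unlearned high frequency can inflate the tangent kernel until the lowest frequency becomes unstable. It remains open what happens after this first episode, and whether gradient flow, which has no such instability, can also forget on uniform data.

## Appendix A: A Review of the Spectrum

For $u\in L^2(\tau)$ let $\Phi_u(w)=\int u(x)\sigma(\langle w,x\rangle)\,d\tau(x)$. If $Y$ is a spherical harmonic of degree $\ell$, the Funk–Hecke formula gives $\Phi_Y=b_\ell Y$ on the sphere. The coefficients are known (Bach, 2017):
$$b_0=c_d,\qquad b_1=\frac1{2D},\qquad b_\ell=0\ \ (\ell\ge3\text{ odd}),\qquad |b_{\ell+2}|=\frac{|\ell-1|}{\ell+d+2}|b_\ell|\ \ (\ell\text{ even}).$$
In particular $|b_\ell|\le C(1+\ell)^{-(d+3)/2}$.

The quadratic form of $K^{[s]}$ is $\int(\alpha_1^2\Phi_u^2+\alpha_2^2|\nabla\Phi_u|^2)\,d\tau$. Since $\Phi_u$ is 1-homogeneous, the eigenvalue in degree $\ell$ is
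$$\mu_\ell(s)=b_\ell^2\big[\alpha_1^2+(1+\ell(\ell+d-1))\alpha_2^2\big].$$
As $\alpha_2\le\alpha_1$, we have $\mu_\ell(s)/\mu_0(s)\le b_\ell^2(2+\ell(\ell+d-1))/(2c_d^2)$. This bound equals $1/(d+2)$ at $\ell=2$ and decreases along even $\ell$. At $\ell=1$ it equals $3\pi^2/32$ for $D=2$ and $8/9$ for $D=3$. For $D\ge4$ it is at most $5\pi/16$, because $c_d^2\ge1/(2\pi D)$. Hence
$$\mu_\ell(s)\le0.99\,\mu_0(s)\qquad(\ell\ge1,\ s\ge0).\tag{A.1}$$

## Appendix B: Proof of Main Theorems

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $m\to\infty$ with all other parameters fixed, and hold with high probability, uniformly in $t$. Constants $c,C$ depend only on $d$, $h$ and bounds explicitly named. In particular, they do not depend on $\beta$ or on the cutoff $\chi$ below.

### B.1 Rescaling and Key Lemmas

Put $\Lambda=\theta\sqrt m$. Let $w_j$ and $a_j$ be $\sqrt m$ times the $j$-th row of $W_1$ and the $j$-th entry of $W_2$. Write $z_j=(a_j,w_j)$ and $\|z\|^2=m^{-1}\sum_j|z_j|^2$, and define $\|a\|$ and $\|w\|$ likewise. These are the Frobenius norms of the original weights. Gradients and adjoints in $z$ refer to this norm. Set
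$$F(z)=\frac1m\sum_ja_j\sigma(\langle w_j,\cdot\rangle),\qquad \mathcal L(z)=\tfrac12\|F(z)-f^*/\Lambda\|^2 .$$
Then $\theta f_W=\Lambda F$, and Algorithm 1 becomes
$$z^{t+1}=z^t-hg_t+\xi_t,\qquad g_t=\nabla\mathcal L(z^t),\tag{B.1}$$
where $\xi_t$ is the sampling error plus the perturbation.

Let $J$ be the derivative of $F$ and $K=JJ^*$, so that $K_t=K(z^t)$. Explicitly,
$$(J^*u)_j=\big(\Phi_u(w_j),\,a_j\nabla\Phi_u(w_j)\big),\qquad|\nabla\Phi_u|\le\|u\|.$$
Call $z$ *regular* if $w_j\ne0$ and $|a_j|\le2|w_j|$ for all $j$.

**Lemma B.1.** Let $z,z'$ be regular, with norms at most $B$.

1. $\|J(z)-J(z')\|+\|K(z)-K(z')\|\le C\|z-z'\|^{1/2}$. Also $\|K(z)1-K(z')1\|\le C\|z-z'\|$ and $\langle1,K(z)1\rangle=c_d^2\|z\|^2$.
2. For continuous $u$, the Hessian of $\frac12\|F-u\|^2$ differs from $J^*J$ by at most $C\|F-u\|_\infty$.
3. If $|z_j'-z_j|\le\lambda|w_j|$ for all $j$, with $\lambda\le1/4$, the Hessians of $\frac12\|F\|^2$ at $z$ and $z'$ differ by at most $C\lambda$.

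**Lemma B.2.** Fix $B$. With high probability:

1. At every $z$ with $\|z\|\le B$, block $j$ of the sampling error is at most $Cm^{1/6}n^{-1/2}|z_j|$. The sample mean of $f^*-\Lambda F(z)$ is within $o(1)$ of its integral.
2. As long as $t\le B\Lambda^2$, $\|z^t\|\le B$ and $\|\Lambda F(z^t)\|\le B$, we have $|\xi_{t,j}|\le m^{-5}|z_j^t|$ and $|w_j^{t+1}|^2-(a_j^{t+1})^2\ge c$ for all $j$.

Since $\mathbb E\|\Lambda F(z^0)\|^2=\theta^2\le1$, we may assume that $\|\Lambda F(z^0)\|$ is bounded, at an arbitrarily small cost in probability. Each induction below maintains the hypotheses of Lemma B.2, so the iterates are regular. There are $O(m)$ steps, each has $\|\xi_t\|=O(m^{-5})$, and our normalizations multiply errors by at most $O(m)$. We therefore absorb $\xi_t$ into the $o(1)$ terms everywhere except in Lemma B.6.

Along the trajectory, $F$ is Lipschitz in $x$ and $\|F\|=o(1)$, so $\|F\|_\infty=o(1)$. Lemma B.1 then gives
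$$\nabla^2\mathcal L=J_t^*J_t+o(1)\quad\text{on the segment }[z^t,z^{t+1}].\tag{B.2}$$
Consequently, for each $c_0>0$ there is $c>0$ such that
$$h\|K_t\|\le2-c_0\quad\Longrightarrow\quad\mathcal L(z^{t+1})\le\mathcal L(z^t)-c\|g_t\|^2.\tag{B.3}$$

Next we construct the target. Let $\varphi(w)=\arccos(|w_D|/|w|)$, where $w_D$ is the last coordinate of $w$. Let $\chi$ be a smooth function with values in $[0,1]$ and compact support in $(0,\pi/2)$.

**Lemma B.3.** There is $c_\chi>0$ such that for every large real $k$ there is a smooth $f_k$ with $|f_k|\le1/2$, with $\langle f_k,Y\rangle=O(k^{-2})$ for each fixed spherical harmonic $Y$, and with
$$\Phi_{f_k}=c_\chi k^{-(d+3)/2}\,\psi .$$
On the sphere, the derivatives of order $p$ of $\psi-\chi(\varphi)\cos k\varphi$ are $O(k^{p-1})$ for $0\le p\le3$.

Given $\beta\le1/2$, put $\varepsilon=\beta/\Lambda$ and define $k$ by $c_\chi k^{-(d+3)/2}=\beta\varepsilon$. Then $k\to\infty$ and $k=O(\varepsilon^{-1/2})$. Take $f^*=\beta+f_k$, and set
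$$e=F/\varepsilon-1,\qquad\Psi=\frac1m\sum_ja_j\psi(w_j),\qquad q=\|a\|\,\|w\|,\qquad\gamma_t=\|g_t\|/\varepsilon .$$
In these terms $\mathcal L=\varepsilon^2(\frac12\|e\|^2-\Psi)+\text{const}$, and
$$g_t=\varepsilon J_t^*e_t-\varepsilon^2\nabla\Psi(z^t),\qquad R_t=-\beta\bar e_t+o(1).$$
When $\|z^t\|$ and $\|e_t\|$ are bounded, Lemmas B.1 and B.3 and the Cauchy–Schwarz inequality give
$$\begin{aligned}&|g_{t,j}|\le C\varepsilon|z^t_j|,&&\gamma_t^2=\langle e_t,K_te_t\rangle+o(1),\\&e_{t+1}=(\mathrm{Id}-hK_t)e_t+O(\sqrt\varepsilon),\qquad&&\Psi_t\le q_t+o(1).\end{aligned}\tag{B.4}$$
Since $\varepsilon^2k^3\to0$, part 3 of Lemma B.1 also holds for $\mathcal L$.

The next lemma says that the neurons quickly sort themselves so that the last inequality in (B.4) is nearly an equality.

**Lemma B.4.** For every $\delta_1>0$ one can choose $\chi$, $\beta$ and a deterministic $t_1\ge t_0$ with $s_{t_1}=o(1)$ such that, with high probability,
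$$\|e_{t_0}\|=o(1),\quad\max_{t\le t_1}\|z^t-z^0\|=o(1),\quad\max_{t_0\le t\le t_1}\|e_t\|^2\le\delta_1,\quad\Psi_{t_1}\ge\sqrt{2D}-\delta_1 .$$

After time $t_1$ we no longer track individual neurons. Let $V=\nabla q$. The curve
$$z^\circ(s)=\big(\alpha_2(s)a^0,\ \alpha_1(s)w^0/\sqrt{2D}\big)$$
solves $\dot z=V(z)$. The law of large numbers in Hilbert–Schmidt norm gives $\|K(z^\circ(s))-K^{[s]}\|=O(m^{-1/3})$, uniformly for bounded $s$.

Write $\Delta s=h\varepsilon^2$, so that $s_t=t\Delta s$, and define
$$\operatorname{dist}_t=\|z^t-z^\circ(s_t)\|,\qquad v_t=-\frac{g_t+g_{t+1}}{2\varepsilon^2},\qquad M_t=\|z^t\|^2,$$
$$N_t=\Psi_t-\|e_t\|^2-\bar e_t,\qquad\mathcal D_t=q_t-\Psi_t+\tfrac12\|e_t\|^2-\tfrac h4\gamma_t^2 .$$
Both $F$ and $\Psi$ are 1-homogeneous in each layer. Euler's identity and (B.1) give
$$\langle a,\nabla_a\mathcal L\rangle=\langle w,\nabla_w\mathcal L\rangle=-\varepsilon^2N,\qquad M_{t+1}-M_t=(4N_t+h\gamma_t^2)\,\Delta s.\tag{B.5}$$
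By (B.4),
$$\mathcal D_t=q_t-\Psi_t+\tfrac12\big\langle e_t,(\mathrm{Id}-\tfrac h2K_t)e_t\big\rangle+o(1).\tag{B.6}$$
Call iterate $t$ *$B$-admissible* if $s_t\le s_*+1$, $\|e_t\|\le B$ and $\operatorname{dist}_t\le1/2$. The following energy inequality does not require the step size to be stable.

**Lemma B.5.** If iterates $t_1,\dots,t-1$ are $B$-admissible and $t_1\le t'\le t$, then, with sums over $t'\le i<t$,
$$\mathcal D_t+\tfrac12\sum\|v_i-V(z^i)\|^2\Delta s\le\mathcal D_{t'}+C\sum\big(|q_i-N_i|+\gamma_i\big)\Delta s+o(1),$$
$$\operatorname{dist}_t\le C\operatorname{dist}_{t'}+C\sum\|v_i-V(z^i)\|\,\Delta s+o(1).$$

**Lemma B.6.** Assume the conditions on $\varsigma$ and $n$ in Theorem 4.2. Fix $B,c_0>0$, let $t_3\ge t_1$ be deterministic, and let $p=\lceil m^{1/9}\rceil$. The probability that iterates $t_1,\dots,t_3+p$ are all $B$-admissible and $hc_d^2M_{t_3}\ge2+c_0$ tends to zero.

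### B.2 Proof of Theorem 4.1

Fix $\omega_1\in(0,s_*)$. In this subsection constants may depend on $\omega_1$. We show that, for small $\delta_1$,
$$|q_t-\Psi_t|+\|e_t\|^2+\operatorname{dist}_t^2\le C\delta_1\qquad\text{whenever }t\ge t_1,\ s_t\le s_*-\omega_1.\tag{B.7}$$

We argue by induction, as long as $\|e_t\|\le1$ and $\operatorname{dist}_t\le c_1$. By Lemma B.1, we can choose $c_1$ so small that $h\|K_t\|\le2-c$ on this range. Then (B.3) gives $\sum\gamma_i^2\le C$. There are $O(\varepsilon^{-2})$ terms, so $\sum\gamma_i\Delta s=O(\varepsilon)$. Also, (B.4) and (B.6) give
$$|q_t-\Psi_t|+\|e_t\|^2\le C\mathcal D_t+o(1).$$

To bound $\bar e_t$, note that $\mu_0(s_t)\bar e_t=\langle K^{[s_t]}1,e_t\rangle$ and $|\langle K_t1,e_t\rangle|\le C\|J_t^*e_t\|\le C\gamma_t+o(1)$. The Lipschitz bound on $K(z)1$ yields
$$|\bar e_t|\le C\gamma_t+C\operatorname{dist}_t\|e_t\|+o(1).$$
Therefore $|q_t-N_t|\le C(\mathcal D_t+\operatorname{dist}_t^2+\gamma_t)+o(1)$.

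Let $X_t=\mathcal D_t+\frac12\sum_{t_1\le i<t}\|v_i-V(z^i)\|^2\Delta s$. The second inequality of Lemma B.5 gives $\operatorname{dist}_t^2\le CX_t+o(1)$. The first, together with Lemma B.4, gives
$$X_t\le2\delta_1+C\sum_{t_1\le i<t}X_i\,\Delta s+o(1).$$
By Gronwall's inequality, $X_t\le C\delta_1$. For small $\delta_1$ this closes the induction and proves (B.7).

Take $\omega_1\le\delta s_*$ and then $\delta_1$ small. The theorem follows from Lemma B.4 for $t\le t_1$ and from (B.7) afterwards, using Lemma B.1 for the kernel. ∎

### B.3 Proof of Theorem 4.2

Put $B=1/\delta+1$. Constants may now depend on $B$, but not on the small number $\omega\le\min\{1,\delta s_*\}$ chosen below. Let
$$I=\{t:\ s_*-\omega^2\le s_t\le s_*+\omega\},\qquad t_2=\min I,\qquad t_3=\max I-p .$$
Apply (B.7) with $\omega_1=\omega^2/2$. Choose $\delta_1$ so small that Theorem 4.1 holds and that $\operatorname{dist}_{t_2}$ and $|\mathcal D_{t_2}|$ are at most $\omega^2$. This fixes $\chi$ and $\beta$.

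Suppose that $|R_t|<\beta/\delta$ throughout $I$. We first show by induction that every iterate in $I$ is $B$-admissible. If those before $t$ are, Lemma B.5 gives
$$\mathcal D_t+\tfrac12\sum_{t_2\le i<t}\|v_i-V(z^i)\|^2\Delta s\le C\omega .$$
By (B.4), $\|e_t\|\le C$, so $\mathcal D_t\ge-C$ and the sum is at most $C$. The second inequality of Lemma B.5 and the Cauchy–Schwarz inequality give $\operatorname{dist}_t\le C\sqrt\omega$. Hence $\|K_t-K^{[s_*]}\|\le C\omega^{1/4}$.

The operator $\mathrm{Id}-\frac h2K^{[s_*]}$ vanishes on constants. By (A.1), it is at least $0.01$ on their orthogonal complement. Since $\mathcal D_t\le C\omega$, (B.6) now implies
$$|q_t-\Psi_t|+\|e_t-\bar e_t\|^2\le C\omega^{1/4}.$$
We also have $|\bar e_t|\le1/\delta+o(1)$. So iterate $t$ is $B$-admissible when $\omega$ is small.

These estimates and (B.4) show that on $I$, up to errors of at most $C\omega^{1/4}$,
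$$N_t=q_*-\bar e_t^{\,2}-\bar e_t,\qquad h\gamma_t^2=2\bar e_t^{\,2},\qquad\bar e_{t+1}=-\bar e_t .$$
Sum (B.5) over $t_2\le t<t_3$. The terms linear in $\bar e_t$ cancel in pairs, leaving
$$M_{t_3}-M_{t_2}\ge\sum_{t_2\le t<t_3}\big(4q_*-2\bar e_t^{\,2}-C\omega^{1/4}\big)\Delta s-o(1).$$

We know that $M_{t_2}\ge2/(hc_d^2)-C\omega^2$. By Lemma B.6, outside an event of vanishing probability, $M_{t_3}\le2/(hc_d^2)+\omega^2$. Since $|I|\Delta s\ge\omega$ and $p=o(|I|)$, it follows that
$$\frac1{|I|}\sum_{t\in I}\bar e_t^{\,2}\ge2q_*-C\omega^{1/4}.$$
Choose $\omega$ with $C\omega^{1/4}\le\delta/2$, and recall that $R_t=-\beta\bar e_t+o(1)$. ∎

### B.4 Proof of Proposition 4.4

While $\|z^t-z^0\|$ is below a small constant, (B.3) applies. Hence $\|r_t\|\le\|r_0\|+o(1)$ and $\sum\|g_i\|^2=O(\Lambda^{-2})$. By the Cauchy–Schwarz inequality, $\|z^t-z^0\|^2=O(T/\Lambda^2)=o(1)$, so the induction continues up to $T$. Lemma B.1 now gives $r_{t+1}=(\mathrm{Id}-hK^{[0]})r_t+o(1)$. Take the inner product with $Y$ and sum the errors, using $|1-h\mu|<1$. ∎

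## Appendix C: Proof of Lemmas in Appendix B

### C.1 Proof of Lemma B.1

The gates of $w_j$ and $w_j'$ differ on a set of measure $\angle(w_j,w_j')/\pi\le|w_j-w_j'|/|w_j|$. So neuron $j$ contributes at most $Cm^{-1}(|z_j-z_j'|^2+|z_j||z_j-z_j'|)$ to the squared Hilbert–Schmidt norm of $J(z)-J(z')$. This proves the first bound.

Since $\Phi_1(w)=c_d|w|$, we have
$$K(z)1=\frac{c_d}{m}\sum_j|z_j|^2\sigma(\langle\hat w_j,\cdot\rangle).$$
This gives the rest of part 1.

In part 2, the difference is block diagonal, with blocks $\nabla^2_{(a,w)}[a\Phi_r(w)]$ evaluated at $z_j$, where $r=F-u$ is held fixed. The bound on the gates shows that $|\nabla^2\Phi_r(w)|\le C\|r\|_\infty/|w|$, and the claim follows from regularity.

For part 3, write $\|F\|^2=m^{-2}\sum_{i,j}\mathcal G(z_i,z_j)$, where
$$\mathcal G(z_i,z_j)=\frac{a_ia_j|w_i||w_j|}{2\pi D}\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big),\qquad\vartheta=\angle(w_i,w_j).$$
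The function $\sin\vartheta-\vartheta\cos\vartheta$ is odd, analytic and $O(\vartheta^3)$. Near $\vartheta=0$, the last factor of $\mathcal G$ is therefore a smooth function plus a smooth multiple of $|\hat w_i-\hat w_j|^3$. The same holds near $\vartheta=\pi$ with $|\hat w_i+\hat w_j|^3$. Hence $\mathcal G$ has Lipschitz second derivatives near regular unit vectors.

Since $\mathcal G$ is 2-homogeneous in each argument, its second derivative in a direction $(y_i,y_j)$ changes by at most $C\lambda(|z_j||y_i|+|z_i||y_j|)^2$ between $z$ and $z'$. Averaging over $i,j$ finishes the proof. ∎

### C.2 Proof of Lemma B.2

Consider the entries of
$$f^*(x)\,x\,\mathbf 1\{\langle w,x\rangle>0\}\qquad\text{and}\qquad xx^\top\mathbf 1\{\langle w,x\rangle>0,\ \langle w',x\rangle>0\},$$
indexed by $w,w'$, together with $f^*$ and the entries of $x\mathbf 1\{\langle w,x\rangle>0\}$. These form uniformly bounded classes whose VC dimension is bounded in terms of $d$. The expected uniform deviation of their sample means is thus at most $Cn^{-1/2}$. By Markov's inequality, the deviation is at most $m^{1/6}n^{-1/2}$ with high probability. Expanding $F$ in the gradient and in the mean residual gives part 1.

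With high probability, all entries of $\Xi^{(t)}$ for $t\le m^2$ are at most $\log m$ in absolute value. This gives the bound on $\xi_{t,j}$ as long as $|w_j^t|$ is bounded below.

Let $\Phi=\Phi_{F-f^*/\Lambda}$, so that $|\nabla\Phi|\le C/\Lambda$ and $\Phi(w)=\langle w,\nabla\Phi(w)\rangle$. An exact step changes $|w_j|^2-a_j^2$ by
$$h^2\big(a_j^2|\nabla\Phi(w_j)|^2-\Phi(w_j)^2\big)\ge-C\Lambda^{-2}\big(|w_j|^2-a_j^2\big).$$
The error $\xi_t$ contributes $O(m^{-4})$, because $|z_j|^2\le B^2m$. The initial value is $2D-1$ and there are at most $B\Lambda^2+1$ steps, so the quantity stays above a positive constant. ∎

### C.3 Proof of Lemma B.3

Let
$$\phi(\lambda)=k^{-2}\chi(\lambda)(\tan\lambda)^{(d-1)/2}\cos\big(k\lambda+(d-1)\pi/4\big),$$
extended by zero outside the support of $\chi$. Put $f_k=c'(\Delta+d)[\phi(\arcsin x_D)]$, where $\Delta$ is the spherical Laplacian. For a small $c'>0$ depending on $\chi$, we have $|f_k|\le1/2$ for all large $k$. Integration by parts gives $\langle f_k,Y\rangle=O(k^{-2})$.

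The operator $\Delta+d$ annihilates linear functions. For a unit vector $w$, the normal derivative of $\sigma(\langle w,\cdot\rangle)$ jumps by one across $w^\perp$. So $(\Delta+d)\sigma(\langle w,\cdot\rangle)$ is the surface measure of $\mathbb S^d\cap w^\perp$, and $\Phi_{f_k}(w)$ is a fixed positive multiple of
$$\int_{\mathbb S^{d-1}}\phi\big(\arcsin(y_1\sin\varphi)\big)\,dy,\qquad\varphi=\varphi(w).$$
For $d=1$ this equals $k^{-2}\chi(\varphi)\cos k\varphi$.

For $d\ge2$, the phase $\arcsin(y_1\sin\varphi)$ is smooth on the support of the amplitude. Its only possible critical point there is $y_1=1$, with critical value $\varphi$ and Hessian $-\tan\varphi\cdot I_{d-1}$. By stationary phase with parameters (Hörmander, 1983, Section 7.7), the integral equals
$$(2\pi)^{(d-1)/2}k^{-(d+3)/2}\,\operatorname{Re}\big[e^{ik\varphi}\big(\chi(\varphi)+\tilde\chi_k(\varphi)\big)\big],$$
where $\tilde\chi_k$ and each of its derivatives are $O(1/k)$.

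The integral vanishes for $\varphi$ near $0$. Near $\varphi=\pi/2$ it is a smooth function of $w$ that decays rapidly in $k$ with all derivatives, since there is no critical point. The estimates therefore hold on the whole sphere. ∎

### C.4 Proof of Lemma B.4

*The first $t_0$ steps.* By (B.4) and Lemma B.1, for $t\le t_0$ we have
$$\|z^t-z^0\|=O(\varepsilon\log m)=o(1/k),\qquad e_t=(\mathrm{Id}-hK^{[0]})^te_0+o(1).$$
For a unit harmonic $Y$ of degree $\ell$, $\mathbb E\langle\Lambda F(z^0),Y\rangle^2\le2Db_\ell^2$. These bounds are summable over an orthonormal basis, and $|1-h\mu_\ell(0)|<1$ whenever $b_\ell\neq0$. Dominated convergence gives $\|e_{t_0}\|\to0$ in probability.

*A priori bounds.* Let $\Delta\rho=k^2\Delta s=o(1)$. For a constant $\rho_1\ge1$ to be chosen, put $t_1=t_0+\lceil\rho_1/\Delta\rho\rceil$. Then $s_{t_1}=o(1)$. While $\|z^t-z^0\|\le k^{-1/2}$, (B.3) applies. It gives $\|e_t\|\le C$ and $\sum_{t_0\le i<t}\|g_i\|^2\le C\varepsilon^2$. By the Cauchy–Schwarz inequality and induction,
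$$\|e_t\|\le C_0,\qquad\|z^t-z^0\|^2\le C\rho_1/k^2\qquad(t_0\le t\le t_1),\tag{C.1}$$
where $C_0$ depends only on $d$ and $h$.

*A reference motion.* Put $\chi_j=\chi(\varphi(w_j^0))$. Let $\mathbf n_j$ be the spherical gradient of $\varphi$ at $\hat w_j^0$, which is a unit vector. Define $\zeta_j(\rho)$ by
$$\zeta_j'=-\frac{a_j^0\chi_j}{\sqrt{2D}}\sin\zeta_j,\qquad\zeta_j(0)=k\varphi(w_j^0),$$
and set
$$\tilde z_j(\rho)=\Big(a_j^0,\ w_j^0+\tfrac{\sqrt{2D}}k\big(\zeta_j(\rho)-\zeta_j(0)\big)\mathbf n_j\Big),\qquad\tilde U_j=k\tilde z_j'=\big(0,\,-a_j^0\chi_j\sin\zeta_j\,\mathbf n_j\big).$$
Then $k\varphi(\tilde w_j)=\zeta_j+O(1/k)$, so Lemma B.3 gives $\nabla\Psi(\tilde z)/k=\tilde U+O(1/k)$. Write $\tilde z^t$ and $\tilde U_t$ for the values at $\rho=(t-t_0)\Delta\rho$.

The reference velocity oscillates on the scale $1/k$. The next lemma shows that it is nearly orthogonal to any force the network's own output can exert.

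**Lemma C.1.** Fix $\chi$, $\rho_1$ and $\delta_2\in(0,1)$. If $\beta$ is small enough, then with high probability
$$|\langle J_t^*u,\tilde U_t\rangle|\le\delta_2\big(1+\|J_t^*u\|\big)$$
for all $t_0\le t\le t_1$ and all $u$ with $\|u\|\le C_0/(\varepsilon k)$.

*Comparison.* Put $U_t=\nabla\Psi(z^t)/k$, $Z_t=J_t^*e_t/(\varepsilon k)$ and $\Gamma_t=k\|z^t-\tilde z^t\|$. The update reads
$$k(z^{t+1}-z^t)=(U_t-Z_t)\Delta\rho .$$
The gradient of $a\psi(w)$ is $Ck^2$-Lipschitz within distance $1/2$ of $\tilde z_j$, and is bounded by $Ck|(a,w)|$ everywhere. Hence $\|U_t-\tilde U_t\|\le C\Gamma_t+o(1)$, and
$$\Gamma_{t+1}\le(1+C\Delta\rho)\Gamma_t+(\|Z_t\|+o(1))\Delta\rho .$$
Since $\Gamma_{t_0}=o(1)$, it follows that
$$\Gamma_t^2\le C(\rho_1)\sum_{t_0\le i<t}\|Z_i\|^2\Delta\rho+o(1).\tag{C.2}$$

The function $\frac12\|e\|^2$ has gradient $kZ_t$ at $z^t$. By Lemma B.1, its Hessian along the step is $\varepsilon^{-2}(J_t^*J_t+o(1))$. Using $\frac h2\|J_t\|^2\le1-c$, we get
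$$\begin{aligned}\frac{\|e_{t+1}\|^2-\|e_t\|^2}{2\Delta\rho}&\le\langle Z_t,U_t-Z_t\rangle+\tfrac h2\|J_t(U_t-Z_t)\|^2+o(1)\|U_t-Z_t\|^2\\&\le\langle Z_t,U_t\rangle-c\|Z_t\|^2+C\|J_tU_t\|^2+o(1).\end{aligned}$$

Apply Lemma C.1 first to $u=e_t/(\varepsilon k)$ and then to all unit $u$, which is allowed because $\varepsilon k\to0$. This gives
$$\langle Z_t,U_t\rangle\le\delta_2+C(\delta_2+\Gamma_t)\|Z_t\|,\qquad\|J_tU_t\|\le C(\delta_2+\Gamma_t).$$
Therefore
$$\|e_{t+1}\|^2-\|e_t\|^2\le\big(-c\|Z_t\|^2+C\Gamma_t^2+C\delta_2\big)\Delta\rho .$$
Together with (C.2) and Gronwall's inequality, this yields $\|e_t\|^2+\Gamma_t^2\le C(\rho_1)\delta_2$ on $[t_0,t_1]$.

*Choice of constants.* Since $\Psi$ is $Ck$-Lipschitz on bounded sets,
$$\Psi_{t_1}\ge\frac{\sqrt{2D}}m\sum_j\chi_j\,a_j^0\cos\zeta_j(\rho_1)-C\Gamma_{t_1}-o(1).$$
Choose $\chi$ so that $\chi(\varphi)=1$ outside a set of small measure. When $\chi_j=1$, the quantity $a_j^0\cos\zeta_j$ has derivative $\sin^2\zeta_j/\sqrt{2D}$. It therefore tends to $1$, uniformly for $\zeta_j(0)$ outside any fixed neighborhood of $\pi\mathbb Z$.

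The initial phases equidistribute modulo $2\pi$ as $m\to\infty$. So we can choose $\chi$, and then $\rho_1$, to make the first term at least $\sqrt{2D}-\delta_1/2$ with high probability. Finally take $\delta_2$ small and $\beta$ as in Lemma C.1. ∎

### C.5 Proof of Lemma B.5

By (B.4), the two iterates following an admissible one satisfy the same bounds with larger constants. In particular $\gamma_i\le C$. Also $\|a^i\|,\|w^i\|\ge1/3$, so $V$ is bounded and Lipschitz where we use it.

Let $\mathsf T$ be the error of the trapezoid rule:
$$\mathsf T(z,z')=\mathcal L(z')-\mathcal L(z)-\tfrac12\langle\nabla\mathcal L(z)+\nabla\mathcal L(z'),z'-z\rangle .$$
With $\mathsf T_i=\mathsf T(z^i,z^{i+1})$, substituting $z^{i+1}-z^i=-hg_i$ gives
$$\big[\mathcal L(z^{i+1})-\tfrac h4\|g_{i+1}\|^2\big]-\big[\mathcal L(z^i)-\tfrac h4\|g_i\|^2\big]=-\tfrac h4\|g_i+g_{i+1}\|^2+\mathsf T_i .$$
Dividing by $\varepsilon^2$,
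$$(\mathcal D_{i+1}-q_{i+1})-(\mathcal D_i-q_i)=-\|v_i\|^2\Delta s+\mathsf T_i/\varepsilon^2.\tag{C.3}$$

The gradient of $\mathsf T$ in $z'$ is $\frac12[\nabla\mathcal L(z')-\nabla\mathcal L(z)-\nabla^2\mathcal L(z')(z'-z)]$. By Lemma B.1, its norm is at most $C\varepsilon\|z'-z\|$ when $|z_j'-z_j|\le C\varepsilon|z_j|$ for all $j$. Thus $|\mathsf T_i|\le C\varepsilon^3$.

This bound is too weak to sum, but consecutive errors nearly cancel. Indeed, $\mathsf T$ is antisymmetric and $z^{i+2}-z^i=2v_i\Delta s$, so
$$|\mathsf T_i+\mathsf T_{i+1}|=|\mathsf T(z^{i+1},z^{i+2})-\mathsf T(z^{i+1},z^i)|\le C\varepsilon^2(\gamma_i+\gamma_{i+1})\|v_i\|\Delta s .$$

Write $V_i=V(z^i)$ and $P_i=N_iM_i/q_i$. We have $V=\big(\frac{\|w\|}{\|a\|}a,\frac{\|a\|}{\|w\|}w\big)$. Hence $\|V_i\|^2=M_i$, and (B.5) gives $\langle V_i,g_i\rangle=-\varepsilon^2P_i$. It follows that
$$|q_{i+1}-q_i-P_i\Delta s|\le C\gamma_i^2\Delta s,\qquad\big|2\langle V_i,v_i\rangle-P_i-P_{i+1}\big|\le C\gamma_i\gamma_{i+1}.$$

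Now sum (C.3), using $\|v_i\|^2=\|v_i-V_i\|^2+2\langle V_i,v_i\rangle-M_i$. Boundary terms are $o(1)$, and we obtain
$$\mathcal D_t-\mathcal D_{t'}\le\sum\Big[M_i-P_i-\|v_i-V_i\|^2+C(\gamma_i+\gamma_{i+1})\big(1+\|v_i-V_i\|\big)\Big]\Delta s+o(1).$$
Since $M_i-P_i=(M_i/q_i)(q_i-N_i)$ and $\gamma_i\le C$, Young's inequality gives the first claim.

The midpoints $(z^i+z^{i+1})/2$ are within $C\varepsilon$ of $z^i$ and have increments $v_i\Delta s$. Comparing them with $\dot z^\circ=V(z^\circ)$ by Gronwall's inequality gives the second claim. ∎

### C.6 Proof of Lemma B.6

We intersect the event in the lemma with the high-probability events above. Let $H=\nabla^2\mathcal L(z^{t_3})$. By (B.2) and Lemma B.1, $H\succeq-o(1)$ and $\lambda_{\max}(H)\ge c_d^2M_{t_3}-o(1)$. Hence
$$\varrho:=h\lambda_{\max}(H)-1=\|\mathrm{Id}-hH\|\ge1+c_0/2 .$$

Condition on everything except the component of $\varsigma\Xi^{(t_3)}$ along a top unit eigenvector of $H$. This component has law $N(0,\varsigma^2)$. Suppose the event occurs for two of its values that differ by at least $\varsigma m^{-1/4}$. Let $y_i$ be the difference of the two trajectories at time $t_3+1+i$.

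By (B.4), every neuron in both trajectories stays within relative distance $Cp\varepsilon$ of its position at time $t_3$. Lemmas B.1 and B.2, with $n\ge m\varsigma^{-2}$, give
$$\|y_{i+1}-(\mathrm{Id}-hH)y_i\|\le Cp\varepsilon\|y_i\|+C\varsigma m^{-1/3}.$$
Since $p^2\varepsilon=O(m^{2/9-1/4})\to0$, induction on $i<p$ yields
$$\|y_i-(-\varrho)^iy_0\|\le C\varrho^i\big(p^2\varepsilon\|y_0\|+\varsigma m^{-1/3}\big)\le\tfrac12\varrho^i\|y_0\|.$$
Thus $\|y_{p-1}\|\ge\frac12\varrho^{p-1}\varsigma m^{-1/4}\to\infty$, which contradicts admissibility.

The values for which the event occurs therefore lie in an interval of length $\varsigma m^{-1/4}$. Such an interval has probability at most $m^{-1/4}$. ∎

## Appendix D: Proof of the Lemma in Appendix C

### D.1 Proof of Lemma C.1

Let $G$ be the restriction of $\nabla\Phi_u$ to the sphere. The decay of $b_\ell$ and the definition of $k$ give
$$\|G\|_{H^{(d+1)/2}}\le C\|u\|\le C\beta c_\chi^{-1}k^{(d+1)/2}.$$

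*Cells.* Fix a large constant $A$. Use the faces of $[-1,1]^D$ as charts through radial projection, and cut each face into equal cubes $Q$ of side comparable to $A/k$. Let $Q^*$ be the concentric cube three times as large. Let $m_Q$ be the number of neurons with $\hat w_j^0\in Q$, and write $\operatorname{avg}_Q$ for the average over them.

With high probability, the following holds for all $Q$, all $\rho\le\rho_1+1$, and all $\mathbb R^D$-valued polynomials $P$ of degree at most $d$ in the chart. We have $m_Q\asymp m(A/k)^d$ and, with $\|P\|_Q=\sup_Q|P|$,
$$\operatorname{avg}_Q|P(\hat w_j^0)|^2\ge c_2\|P\|_Q^2,\qquad\big|\operatorname{avg}_Q\chi_j\sin\zeta_j(\rho)\,\langle P(\hat w_j^0),\mathbf n_j\rangle\big|\le\frac CA\|P\|_Q.\tag{D.1}$$

To prove this, first consider expectations. The first inequality is equivalence of norms on a finite-dimensional space. For the second, it suffices to treat cells meeting the support of $\chi(\varphi)$. Rescale such a cell to the unit cube. Up to $o(1)$, the quantities $\chi_j$, $\mathbf n_j$ and the density are constant on it, and $k\varphi$ is affine with gradient of size comparable to $A$. For fixed $a_j^0$ and $\chi_j$, the map $\zeta_j(0)\mapsto\sin\zeta_j(\rho)$ is odd, $2\pi$-periodic and bounded by one. It therefore has a primitive bounded by $\pi$, and one integration by parts gives the factor $C/A$.

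Since $k^d=O(m^{d/(d+3)})$, each cell contains at least a positive power of $m$ neurons in expectation. Hoeffding's inequality and a union bound over the cells, a basis of polynomials and a finite net of values of $\rho$ transfer both estimates to the averages.

*Local approximation.* The Bramble–Hilbert lemma for real exponents (Dupont and Scott, 1980), combined with the Sobolev embedding, gives polynomials $P_Q$ of degree at most $d$ with
$$\nu_Q:=\sup_{Q^*}|G-P_Q|\le C(A/k)^{1/2}\,|G|_{H^{(d+1)/2}(Q^*)}.$$
The cubes $Q^*$ have bounded overlap, so
$$\sum_Q\frac{m_Q}m\nu_Q^2\le C(A/k)^{d+1}\|G\|_{H^{(d+1)/2}}^2\le CA^{d+1}\beta^2/c_\chi^2.\tag{D.2}$$

*Cancellation.* Call neuron $j$ *far* if $|z_j^t-z_j^0|>\sqrt A/k$. Let $\pi_Q$ be the fraction of far neurons among those starting in $Q$. By (C.1),
$$\sum_Q\frac{m_Q}m\pi_Q\le C\rho_1/A.\tag{D.3}$$
Write $Z=J_t^*u$ and $Z_Q^2=\operatorname{avg}_Q|Z_j|^2$. The $w$-block of $Z_j$ is $a_j^tG(\hat w_j^t)$. If neuron $j$ starts in $Q$ and is not far, then $\hat w_j^t\in Q^*$ and
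$$\big|a_j^tG(\hat w_j^t)-a_j^0P_Q(\hat w_j^0)\big|\le C\nu_Q+CA^{-1/2}\|P_Q\|_Q.\tag{D.4}$$

Suppose that $\pi_Q\le c_2/2$. The neurons that are not far then contribute at least $\frac{c_2}2\|P_Q\|_Q^2$ to the first average in (D.1). For large $A$, (D.4) therefore implies $\|P_Q\|_Q\le C(Z_Q+\nu_Q)$. Now use (D.4) and the second inequality in (D.1), and bound the far neurons by the Cauchy–Schwarz inequality. This gives
$$\big|\operatorname{avg}_Q\langle Z_j,\tilde U_{t,j}\rangle\big|\le C\nu_Q+C\big(A^{-1/2}+\sqrt{\pi_Q}\big)Z_Q .$$
The same bound holds when $\pi_Q>c_2/2$, simply because $|\tilde U_{t,j}|\le1$.

Summing over cells with (D.2) and (D.3), we obtain
$$|\langle Z,\tilde U_t\rangle|\le CA^{(d+1)/2}\beta/c_\chi+C\sqrt{\rho_1/A}\;\|Z\|.$$
Choose $A$ large and then $\beta$ small. ∎
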